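# Formal Limits of Counting Behaviour in Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent networks such as Mamba and DeltaNet can add, and they accept the Dyck-1 language, so they are commonly said to count. A single ReLU cell counts differently: its counter stops at zero, and it accepts the semi-Dyck-1 language. We prove that no fixed stack of linear recurrences reproduces this behaviour at logarithmic precision, whatever its gates, transition matrices and feed-forward maps. With $L$ diagonal layers, the product of size and precision needed for strings of length $n$ is $n^{\Theta(1/L)}$. With arbitrary matrices, the number of cells needed to count up to $m$ on strings of all lengths is $m^{\Theta(1/L)}$. Even in exact real arithmetic, the classification margin of a fixed stable network, such as Mamba or DeltaNet, is at most $\exp(-n^{\Omega(1)})$. We also determine exactly which non-expansive ReLU cells such networks can approximate. The bounds are unconditional, although the counter admits a parallel scan and a one-round communication protocol with short messages. The proof removes cells from the network by playing loss of rank against growth of volume.

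## 1 Introduction

Counting is a standard test of whether a sequence model can behave systematically. El-Naggar et al. [2023] settled when a single recurrent ReLU cell passes this test. The cell accepts the *semi-Dyck-1 language*, in which every opening bracket is eventually closed and surplus closing brackets are ignored, exactly when its weights satisfy three Counter Indicator Conditions (CICs). They also found that ordinary training does not reach these weights.

Many current recurrent architectures have no nonlinearity inside the recurrence. Their state updates are affine, and nonlinear maps appear only in the gates and between layers [Gu et al., 2022, Orvieto et al., 2023, Gu and Dao, 2023, Yang et al., 2024]. These *linear RNNs* can be trained in parallel. They also handle Dyck-1, $a^nb^n$ and other usual counting benchmarks [Sarrof et al., 2024]. It is natural to expect that a few such layers can do whatever one ReLU cell does.

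The known obstacles give no reason to doubt this. A string acts on the ReLU counter by a map $c\mapsto\max(u,c+v)$. Two integers describe this map, and such maps are closed under composition. The counter therefore needs little memory and can itself be evaluated by a parallel scan.

In this paper, we show that the expectation is false. Two linear cells suffice for Dyck-1, but no fixed number suffices for semi-Dyck-1 at logarithmic precision. Linearity thus costs expressive power even on a task that is easy to parallelise.

Our main contributions are:

- A lower bound for linear RNNs with arbitrary gates that accept the semi-Dyck-1 language. It holds even if the network only has to distinguish zero from very large counter values.
- A construction showing that the resulting trade-offs between depth and size are optimal up to a constant factor in the exponent.
- Consequences for exact real and rational arithmetic, including a characterisation of the non-expansive ReLU cells that stable linear RNNs can approximate.

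## 2 Related Work

Weiss et al. [2018] showed that ReLU RNNs can implement counters. The counter of El-Naggar et al. [2023] is an instance of the queueing recursion of Lindley [1952]. Sarrof et al. [2024] give linear RNNs for several counter languages. Their constructions use prefix sums, so the counter value never influences its own update.

Lower bounds for linear RNNs have mainly come from three sources. The first is circuit complexity. Merrill et al. [2024, 2026] separate linear from nonlinear RNNs under conjectures such as $\mathsf{PNC}^1\ne\mathsf{L}$. This approach does not apply to semi-Dyck-1, which lies in $\mathsf{TC}^0$.

The second is a restriction on the transition matrices. At finite precision, non-negative eigenvalues prevent parity [Sarrof et al., 2024, Grazzi et al., 2025], and diagonal matrices limit which groups can be tracked [Shakerinava et al., 2026]. Our impossibility result allows all real matrices.

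The third, and closest to our work, is communication complexity. Zubić et al. [2026] simulate $L$ layers by $L$ rounds of communication between players who hold consecutive parts of the input. This gives unconditional bounds for composing $L+3$ functions presented as tables. For semi-Dyck-1, one round with messages of $O(\log n)$ bits suffices, so that method gives no useful bound. Siems et al. [2026] give evidence of a further difficulty in probabilistic state tracking, for particular state representations. To our knowledge, it was not known whether a deep linear RNN can replace one counting ReLU cell.

Our proof draws on several older ideas. Perturbed computations are studied by Maass and Orponen [1998]. Chains of idempotents are a familiar measure of the complexity of a monoid [Jecker, 2021]. Obtaining collisions from volume goes back to Blichfeldt [1914]. The induction is in the spirit of round elimination [Miltersen et al., 1998], and one of our hard inputs is a variant of the bit-reversal order [Wilber, 1989]. The upper bound resembles multi-pass selection [Munro and Paterson, 1980]. No result of these papers is needed in the proofs.

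## 3 Formalising Counting Behaviour in Linear RNNs

We first define the models and show how far a linear RNN can count. Theorem 5 then states that it cannot do much better. All norms are Euclidean norms or the corresponding operator norms.

### 3.1 The semi-Dyck-1 Counter and Linear RNNs

**Definition 1 (ReLU cell and counter).** A *ReLU cell* on the alphabet $\{\langle,\rangle\}$ is a triple of reals $(a,b,U)$. It starts at $h_0=0$ and computes $h_t=\max(0,Uh_{t-1}+a)$ on an opening bracket and $h_t=\max(0,Uh_{t-1}+b)$ on a closing bracket.

The *counter value* $c(x)$ of a string $x$ is the final state of the cell $(1,-1,1)$. The *range* of $x$ is the largest counter value of a prefix of $x$. The *semi-Dyck-1 language* is $\{x:c(x)=0\}$.

In this notation, the CICs are $U=1$ and $a=-b>0$.

**Definition 2 (Linear RNN).** A *linear RNN* with $L$ layers has states $h^\ell_t\in\mathbb R^{d_\ell}$ for $1\le\ell\le L$, with fixed initial values. On input $x_1x_2\cdots$ it computes

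$$h^\ell_t=A^\ell_t\,h^\ell_{t-1}+B^\ell_t. \tag{1}$$

The matrix $A^\ell_t$ and the vector $B^\ell_t$ are arbitrary functions of the *context* $(t,x_t,h^{<\ell}_{t-1},h^{<\ell}_t)$, where $h^{<\ell}$ lists the states of the lower layers. The output is an arbitrary real function of $t$, $x_t$ and all states at times $t-1$ and $t$. A non-empty string is accepted if its last output is positive.

The coordinates of each layer are divided into fixed *blocks*, with respect to which all its matrices are block diagonal. The network has $D=\sum_\ell d_\ell$ *cells*. Its *block depth* $K$ is the sum, over all layers, of the largest block size in the layer.

A whole layer may be one block, so the block structure is no restriction. We always have $L\le K\le D$, and $K=L$ for diagonal networks. Feed-forward maps, normalisation, residual connections and positional encodings are absorbed by the functions of the context. A short causal convolution is an extra layer of shift registers.

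**Definition 3 (Runs and precision).** An *$\varepsilon$-run* is a computation in which a vector of norm at most $\varepsilon$ is added to each layer, initially and after each update (1). Contexts and outputs are computed from the perturbed states.

Let $p$ be a positive integer. A network *counts at precision $p$* on a set of strings if every $2^{-p}$-run on every non-empty string $x$ in the set keeps each layer at norm at most $2^p$, and accepts exactly when $c(x)=0$.

This models fixed-point arithmetic in which correctness does not depend on the direction of rounding. Some such requirement is needed, because rounding and clamping can make an affine update nonlinear [Nowak et al., 2026]. Counting at precision $p$ implies counting at every higher precision. Section 4 treats computations without errors.

The ReLU counter meets the same standard with $p=O(\log n)$ on strings of length at most $n$, since its errors only add up and it can be read with threshold $1/2$. So does a two-cell linear RNN for Dyck-1. Its first layer stores the number of opening brackets minus the number of closing brackets, and its second counts the times at which this difference is negative.

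**Proposition 4.** *For $L,q\ge2$, there is a diagonal linear RNN with $L$ layers and $1+(L-1)q$ cells that, for every $n\ge2$, counts at precision $O(\log(qn))$ on the strings of length at most $n$ and range at most $(q-1)q^{L-2}$.*

*Proof.* The first layer stores $S_t$, the number of closing brackets minus the number of opening brackets. Let $R_t=\max_{0\le s\le t}S_s$. By induction on $t$, the counter value is $R_t-S_t$. For $2\le\ell\le L$, put

$$s^\ell_t=\lfloor S_t/q^{L-\ell}\rfloor,\qquad r^\ell_t=\lfloor R_t/q^{L-\ell}\rfloor.$$

Layer $\ell$ has $q$ cells, initially zero. If $\ell=2$ or $s^{\ell-1}_t=r^{\ell-1}_t$, it overwrites cell $s^\ell_t\bmod q$ with $s^\ell_t$. All other cells keep their values. We show by induction on $\ell$ that the largest entry of layer $\ell$ is $r^\ell_t$, so that this number is available to the next layer.

Every value written lies in $(r^\ell_t-q,r^\ell_t]$. For $\ell=2$ this follows from the bound on the range. For $\ell>2$ it holds because $s^\ell_t$ and $r^\ell_t$ have the same quotient by $q$. In particular, no entry exceeds $r^\ell_t$.

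The initial value $r^\ell_0=0$ is in cell $0$. Whenever $r^\ell_t$ increases, we have $S_t=R_t$, so the new value is written. Until the next increase, its cell can only be overwritten by a congruent number in $(r^\ell_t-q,r^\ell_t]$, which is the same number. This proves the claim, and the last layer gives $R_t$.

All exact entries are integers of absolute value at most $n$, and all diagonal matrix entries are $0$ or $1$. Let the gates and the output round the states that they read to the nearest integers. The error in any entry is then at most $(n+1)2^{-p}$, which is below $1/2$ for a suitable $p=O(\log(qn))$. □

### 3.2 Linear RNNs as Counters

The following theorem is our main result.

**Theorem 5.** *Consider a linear RNN with $L$ layers, $D$ cells and block depth $K$. Let $p,g$ be positive integers and put $M=2^{18}D^7p$. The network does not count at precision $p$ on either of the following sets:*

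*(a) the strings of length at most $2gM^{2K}$ whose counter value is $0$ or at least $g$;*

*(b) the strings of length at most $M^{6D}$ and range at most $M^L+1$.*

The network may be designed for the particular set. For a fixed network with logarithmic precision, part (a) rules out even distinguishing the value $0$ from values above $n/(\log n)^{O(1)}$ on strings of length at most $n$.

**Corollary 6.** *Fix $L\ge2$ and a sufficiently large constant $\kappa$. The constants in the exponents below are absolute.*

1. *For diagonal networks with $L$ layers that count at precision $p$ on all strings of length at most $n$, the least value of $Dp$ is $n^{\Theta(1/L)}$.*
2. *For diagonal networks with $Dp=(\log n)^{O(1)}$, depth $\Theta(\log n/\log\log n)$ is necessary and sufficient for the same task.*
3. *Consider networks with $L$ layers and arbitrary matrices that, for every $n\ge2$, count at precision $\lceil\kappa\log_2(Dn)\rceil$ on strings of length at most $n$ and range at most $m$. The least value of $D$ is $m^{\Theta(1/L)}$.*

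*Proof.* The upper bounds follow from Proposition 4, since the range of a string is at most its length. Theorem 5(a) with $g=1$ gives $n<2(2^{18}D^7p)^{2L}$, which proves the first two lower bounds. For the third, take $p=CD^2$, where $C$ depends only on $\kappa$ and is large enough that $p\ge\lceil\kappa\log_2(DM^{6D})\rceil$. Theorem 5(b) gives $m\le(2^{18}CD^9)^L$. □

The source of the difficulty is that the string $\rangle^y\langle^y$ acts on the counter by $c\mapsto\max(c,y)$. Suppose that one linear layer represented each value $i$ by a single vector $v_i$, and each such string by a fixed affine map. Its linear part would annihilate $v_i-v_{i-1}$ for $i\le y$ and fix it for $i>y$. These differences would be linearly independent, so counting to $m$ would take $m$ cells.

An actual network may use many states for one value, change its behaviour over time, and spread the work across layers. We handle this with an alternative. If some input makes a block almost singular, we use that input to remove a dimension. Otherwise the block cannot lose much volume, and bounded precision forces inputs with different maxima to act on it in almost the same way. The lemmas below make this precise.

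### 3.3 Removing Cells from the First Layer

**Definition 7 (System).** A *system* of precision $p$ with $T$ steps is a linear RNN whose token at step $t$ comes from a non-empty finite set $X_t$, such that every $2^{-p}$-run keeps each layer at norm at most $2^p$. For a system, *run* means $2^{-p}$-run.

If the sets $X_t$ consist of non-negative integers and contain $0$, the system *determines the maximum* if any two runs with the same final state have input words with the same maximum.

We will group consecutive steps. Divide time into non-empty intervals, choose a family of words on each, and treat each word as one token. To define the new update of layer $\ell$, take the token and the lower-layer states at both ends of its interval. Run the lower layers without errors from the left end to the last step but one, and use the given states at the last step. This determines all contexts of layer $\ell$ in the interval. We compose the corresponding affine maps.

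The result is a linear RNN with the same blocks. Its runs are runs of the original network, observed at the endpoints, with errors at the endpoints only.

For the rest of this subsection, fix a system of precision $p$ with at most $D$ cells and with $0\in X_t$ for all $t$. Assume that $\Lambda=2^p\ge\max(4,D)$.

The updates of the first layer depend only on the step and the token. For a word $u$ on an interval of steps, let $F_u$ be their composition and $P_u$ its linear part. A subscript $\beta$ selects a block. A first-layer state is *reachable* at a given time if it occurs at that time in a run. Reachable states have norm at most $\Lambda$. The map $F_u$ sends states reachable at the start of its interval to states reachable at the end.

**Lemma 8.** *For every word $u$ on an interval, $\|P_u\|\le\Lambda^2$ and $\|F_u(0)\|\le2\Lambda^3$.*

*Proof.* Let $h$ be the first-layer state of an exact run at the start of the interval. For every unit vector $e$, both $h+e/\Lambda$ and $h-e/\Lambda$ are reachable. Their images differ by $2P_ue/\Lambda$ and have norm at most $\Lambda$. This gives the first bound. The second follows from $F_u(0)=F_u(h)-P_uh$. □

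**Definition 9.** Let $\beta$ be a first-layer block of size $k_\beta\ge1$. A word $v$ *collapses* $\beta$ if $|\det P_{v,\beta}|\le\Lambda^{-6k_\beta}$.

Let $\mathcal U$ be a family of words on one interval, and let $h$ range over the states reachable at its start.

- The family *flattens* $\beta$ if all points $F_u(h)_\beta$ with $u\in\mathcal U$ lie within $\Lambda^{-3}$ of one affine hyperplane of $\mathbb R^{k_\beta}$.
- The family *freezes* $\beta$ if $\|F_u(h)_\beta-F_{u'}(h)_\beta\|\le\Lambda^{-3}$ for all $h$ and all $u,u'\in\mathcal U$.

A hyperplane in $\mathbb R^1$ is a point. A family consisting of one word freezes every block.

**Lemma 10.** *If all words of a family end in the same word $vz$, and $v$ collapses $\beta$, then the family flattens $\beta$.*

*Proof.* The least singular value of $P_{v,\beta}$ is at most $\Lambda^{-6}$. By Lemma 8, that of $P_{vz,\beta}$ is at most $\Lambda^{-4}$. Choose a unit vector $\nu$ with $\|\nu^\top P_{vz,\beta}\|\le\Lambda^{-4}$. The state on entering $v$ has norm at most $\Lambda$. The final state of the block is therefore within $\Lambda^{-3}$ of the hyperplane through $F_{vz}(0)_\beta$ with normal $\nu$. □

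**Lemma 11.** *Let $0<\delta\le1/2$, let $J$ be an interval, and let $0\in Y_t\subseteq X_t$ for $t\in J$. Let $\mathcal B$ be a set of first-layer blocks, none of which is collapsed by a word in $\prod_{t\in J}Y_t$. For all but at most $44D^2p/\delta$ exceptional steps $t\in J$, there are a set $Y'\subseteq Y_t\setminus\{0\}$ and words $u_y\in\prod_{s\in J}Y_s$, for $y\in Y'\cup\{0\}$, such that:*

1. *$|Y'|\ge(1-\delta)\,|Y_t\setminus\{0\}|$;*
2. *$u_y$ has token $y$ at step $t$ and token $0$ at all later steps;*
3. *the family $\{u_y\}$ freezes every block in $\mathcal B$, and still does so after a common prefix and a common suffix are attached.*

*Proof.* Let $V$ be the direct sum of the blocks in $\mathcal B$, and let $d=\dim V$. The claim is trivial if $d=0$. Otherwise restrict all maps to $V$.

An affine map is determined by its values at $\xi_0=0$ and at the standard basis vectors $\xi_1,\dots,\xi_d$. We therefore let the maps act componentwise on $V^{d+1}$, which has dimension $d(d+1)$. Number the steps of $J$ from $1$, and write $F_{t,y}$ for the update at step $t$ on token $y$. Let $S_0$ be the cube of side $\Lambda^{-11}$ centred at $(\xi_0,\dots,\xi_d)$, and put

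$$S_t=\bigcup_{y\in Y_t}F_{t,y}(S_{t-1}),\qquad \mu_t=\min_{y\in Y_t}|\det P_{t,y}|^{d+1}.$$

The minimising tokens form a word that collapses no block in $\mathcal B$. Hence $\prod_t\mu_t>\Lambda^{-6d(d+1)}$, and every $\mu_t$ is positive. We always have $\operatorname{vol}S_t\ge\mu_t\operatorname{vol}S_{t-1}$. Call $t$ *exceptional* if

$$\operatorname{vol}S_t>(1+\delta)\,\mu_t\operatorname{vol}S_{t-1}.$$

By Lemma 8, each component of a point of the last set has norm at most $2\Lambda^3+2\Lambda^2$. That set thus lies in a cube of side $\Lambda^5$. If there are $E$ exceptional steps, then

$$(1+\delta)^E\le\Lambda^{(5+6+11)d(d+1)}.$$

Since $\log_2(1+\delta)\ge\delta$ and $d(d+1)\le2D^2$, we obtain $E\le44D^2p/\delta$.

Now let $t$ be a step that is not exceptional. Put $Z_y=F_{t,y}(S_{t-1})$ and $\omega=\mu_t\operatorname{vol}S_{t-1}>0$. Each $Z_y$ has volume at least $\omega$, and their union has volume at most $(1+\delta)\omega$. Therefore

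$$\operatorname{vol}(Z_0\setminus Z_y)\le\delta\omega\le\delta\operatorname{vol}Z_0.$$

By averaging, some point $(\zeta_0,\dots,\zeta_d)\in Z_0$ lies in $Z_y$ for at least a $1-\delta$ fraction of the non-zero tokens $y$. Let $Y'$ consist of these tokens. For each $y\in Y'\cup\{0\}$, choose a word $w_y$ on the first $t$ steps, ending in $y$, that maps some point of $S_0$ to $(\zeta_0,\dots,\zeta_d)$. Let $u_y$ be $w_y$ followed by zeros.

By Lemma 8,

$$\|F_{w_y}(\xi_i)-\zeta_i\|\le\Lambda^2\cdot\Lambda^{-11}\sqrt d/2\le\Lambda^{-8}/2.$$

Any two of the maps $F_{w_y}$ thus differ by at most $\Lambda^{-8}$ at each $\xi_i$. A vector of norm at most $\Lambda$ is an affine combination of the $\xi_i$ whose coefficients have absolute sum at most $1+2\sqrt d\,\Lambda\le\Lambda^3$. At such a vector, the maps differ by at most $\Lambda^{-5}$.

A common prefix sends reachable states to vectors of norm at most $\Lambda$. The trailing zeros and a common suffix together multiply differences by at most $\Lambda^2$. This proves the third assertion. □

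**Lemma 12.** *Divide the steps into consecutive non-empty intervals, and let $\mathcal U_i$ be a non-empty family of words on the $i$-th interval. Suppose that each $\mathcal U_i$ flattens or freezes each first-layer block. Then there is a system of precision $p+1$, with token sets $\mathcal U_i$, such that:*

1. *each first-layer block has one cell fewer, and all other blocks keep their sizes;*
2. *if two words have runs with the same final state in the new system, then the corresponding concatenated words have such runs in the old system.*

*If every family freezes every first-layer block, the whole first layer can be removed.*

*Proof.* For each first-layer block $\beta$, we choose affine hyperplanes $H_{0,\beta},H_{1,\beta},\dots$ and affine maps $G_{u,\beta}:H_{i-1,\beta}\to H_{i,\beta}$ for $u\in\mathcal U_i$. Let $H_{0,\beta}$ contain the initial state of the block.

- If $\mathcal U_i$ flattens $\beta$, let $H_{i,\beta}$ be the hyperplane from Definition 9. Let $G_{u,\beta}$ be $F_{u,\beta}$ followed by orthogonal projection onto it.
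- Otherwise fix $u^*\in\mathcal U_i$, and put $G_{u,\beta}=F_{u^*,\beta}$ for all $u\in\mathcal U_i$. Let $H_{i,\beta}$ be any hyperplane containing $F_{u^*,\beta}(H_{i-1,\beta})$.

For every reachable $h\in\prod_\beta H_{i-1,\beta}$, we have

$$\|G_u(h)-F_u(h)\|\le\sqrt D\,\Lambda^{-3}\le\frac1{2\Lambda}. \tag{2}$$

Give each hyperplane orthonormal coordinates, with origin at its point nearest to $0$. In these coordinates, the maps $G_u$ define the new first layer. The higher layers are obtained by grouping the old system, reading the new first-layer states as points of the hyperplanes.

Every run of the new system, with errors at most $1/(2\Lambda)$, is an old run observed at the ends of the intervals. This is clear at time $0$. Suppose that it holds up to the start of interval $i$, so that the first-layer state there is reachable. Continue the old run without errors, and at the last step of the interval move to the state of the new run. By (2), this takes an error of at most $1/\Lambda$ in the first layer. In every other layer it takes an error of at most $1/(2\Lambda)$, by the definition of grouping.

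This proves the second assertion. It also bounds the new runs, because our choice of origins does not increase norms. If all blocks are always frozen, apply the second construction throughout, with single points in place of hyperplanes. □

### 3.4 Linear RNNs Do Not Determine the Maximum

Let $D$ and $p$ be as in Theorem 5, and put

$$Q=16D^2,\qquad W=2^{14}D^5p,\qquad M=QW.$$

In each of the next two proofs, we first raise the precision to $p+D+1$, so that Section 3.3 applies. We then use Lemma 12 at most $2D$ times. The precision never exceeds $p+3D+1\le5Dp$. Each use of Lemma 11 therefore has at most

$$220D^3p/\delta \tag{3}$$

exceptional steps.

The first hard input is built from $Q$ increasing *ramps* of length $W$, each lying below the previous one. Define a permutation $\sigma$ of $\{0,\dots,M-1\}$ by

$$\sigma(W\rho+s)=W(Q-1-\rho)+s\qquad(0\le\rho<Q,\ 0\le s<W).$$

Define bijections $\pi_r:\{0,\dots,M^r-1\}\to\{1,\dots,M^r\}$ by $\pi_0(0)=1$ and

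$$\pi_r(Mi+j)=\sigma(j)M^{r-1}+\pi_{r-1}(i)\qquad(0\le j<M). \tag{4}$$

**Lemma 13.** *No system of precision $p$ with at most $D$ cells, block depth $K$, steps $0,\dots,M^K-1$ and token sets $X_t=\{0,\pi_K(t)\}$ determines the maximum.*

*Proof.* Consider more generally a system of block depth $r\ge1$ with $M^r$ steps that determines the maximum. Suppose that at least a fraction $\alpha$ of its steps are *free*, meaning that $X_t=\{0,\pi_r(t)\}$, and that $X_t=\{0\}$ at the others. We construct such a system with parameters $r-1$ and $\alpha-1/(2D)$.

Divide the steps into windows of length $M$, each consisting of $Q$ ramps. In each window, process the ramps from last to first. Maintain a set $Z$ of first-layer blocks, which is initially empty.

- If some word on the current ramp collapses a block outside $Z$, make that word the *default* of the ramp and add the block to $Z$. Call the ramp *spent*.
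- Otherwise let the default be the zero word. Apply Lemma 11 to the ramp and the blocks outside $Z$, with $Y_t=X_t$ and $\delta=1/2$. Call its free, non-exceptional steps *usable*.

At a usable step $t$, the set $Y'$ is non-empty. Lemma 11 thus gives two words, with tokens $0$ and $\pi_r(t)$ at that step. Extend both to the window by zeros on the earlier ramps and defaults on the later ramps. By Lemma 10, this pair flattens the blocks that were in $Z$ when the ramp was processed. By Lemma 11, it freezes the others.

Each window has at most $D$ spent ramps. By (3), the fraction of steps that are usable is at least

$$\alpha-\frac DQ-\frac{440D^3p}{W}\ge\alpha-\frac1{2D}.$$

Hence there is an offset $j$ such that step $Mi+j$ is usable for at least this fraction of the windows $i$. In those windows, take the pair just constructed and name its words $0$ and $\pi_{r-1}(i)$. In the others, take only the zero word. Lemma 12 gives a system of block depth $r-1$, where a layer with no cells left is dropped.

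In the chosen words, every non-zero token away from offset $j$ lies earlier in the same ramp or in a later ramp. Its offset $j'$ satisfies $\sigma(j')<\sigma(j)$, so by (4) the token is at most $\sigma(j)M^{r-1}$. A new word with maximum $y>0$ therefore stands for an old word with maximum $\sigma(j)M^{r-1}+y$. The new zero word stands for an old word with maximum at most $\sigma(j)M^{r-1}$. Different new maxima give different old maxima, so the new system determines the maximum.

Start with $r=K$ and $\alpha=1$, and repeat this construction $K\le D$ times. We obtain a system with no cells and one step. That step is free, because the fraction of free steps is at least $1/2$. The words $0$ and $1$ then have the same final state, which is a contradiction. □

The second hard input is longer, but it needs only one factor $M$ in the token values for each layer, whatever the block sizes.

**Lemma 14.** *No system of precision $p$ with $L$ non-empty layers, at most $D$ cells, $M^{4D}$ steps and token sets $X_t=\{0,\dots,M^L\}$ determines the maximum.*

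*Proof.* Regard each layer as one block, and put $\delta=1/(4D)$. Consider a system that determines the maximum, has tokens in $\{0,\dots,Mm\}$, and offers at least $\alpha Mm$ non-zero tokens at every step. We remove its first layer, obtaining such a system with tokens in $\{0,\dots,m\}$ and at least $(\alpha-2\delta)m$ non-zero tokens at every step. If the layer has $d$ cells, this takes at most $d+1$ rounds. Each round divides the number of steps by $M^2$.

Split $\{1,\dots,Mm\}$ into $Q$ consecutive *bands*, each consisting of $W$ consecutive *buckets* of size $m$. A bucket is *rich* at step $t$ if it contains at least $(\alpha-\delta)m$ elements of $X_t$. A band is *good* at step $t$ if it has at least $\delta W/2$ rich buckets.

At every step, at least a fraction $\delta$ of all buckets are rich. Hence at least $\delta Q/2=2D$ bands are good. We maintain the invariant that every step has more good bands than the first layer has cells.

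*One round.* Let there be $M^2T'$ steps. Some band $I$ is the lowest good band for at least a fraction $1/Q$ of them. Mark these steps. Since $M^2/Q=QW^2\ge2W(W+1)$, we can divide time into $2WT'$ windows, each containing at least $W+1$ marked steps.

In a window, let $t_0<t_1<\dots<t_W$ be marked steps, and let $J$ be the part of the window after $t_0$. Form a $W\times W$ array whose entry $(i,j)$ records whether the $j$-th bucket of $I$ is rich at $t_i$, for $1\le i,j\le W$. At least $\delta W^2/2$ entries are rich. Some diagonal, on which $j-i$ is constant, therefore has at least $\delta W/4=1024D^4p$ rich entries.

For each rich entry $(i,j)$ on this diagonal, let $Y_{t_i}$ consist of $0$ and the elements of $X_{t_i}$ in bucket $j$. At all other steps of $J$, put $Y_t=\{0\}$. The selected buckets increase with time.

If a word in $\prod_{t\in J}Y_t$ collapses the first layer, give the window type $0$. Otherwise apply Lemma 11; this includes the case of a layer with no cells. By (3), at most $880D^4p$ steps are exceptional. Choose a rich entry $(i,j)$ on the diagonal whose step $t_i$ is not exceptional, and give the window type $j$.

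There are $W+1\le2W$ types, so we can select $T'$ windows of the same type. Enlarge them to a partition of all steps, using token $0$ at the added steps.

*Type $j>0$.* In each selected window, take the words $u_y$ of Lemma 11, padded with zeros. They freeze the first layer, and Lemma 12 removes it. The word $u_y$ has maximum $y$ if $y\ne0$, while the maximum of $u_0$ lies below bucket $j$. After renumbering this bucket as $1,\dots,m$, the new system determines the maximum. It has at least $(1-\delta)(\alpha-\delta)m\ge(\alpha-2\delta)m$ non-zero tokens at every step, so we are done with this layer.

*Type $0$.* In each selected window, fix a collapsing word on $J$. At $t_0$, allow $0$ and all elements of $X_{t_0}$ above the band $I$. Use zeros elsewhere, and name each resulting word by its token at $t_0$. By Lemmas 10 and 12, the first layer loses one cell. The fixed words use no token above $I$, so the new system determines the maximum. Each remaining step has lost exactly one good band. The invariant holds, and we start another round.

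Type $0$ can occur at most $d$ times, which proves the claim about one layer. Removing all $L$ layers takes at most $D+L\le2D$ rounds, so at least one step remains. Starting from $\alpha=1$, we finish with $m=1$ and $\alpha\ge1-2\delta L\ge1/2$. The final system thus offers both $0$ and $1$ at every step and has no cells. It cannot determine the maximum. □

*Proof of Theorem 5.* Suppose that the network counts at precision $p$ on the set in (a), and let $N=M^K$. At step $t$, with $y=\pi_K(t)$, encode the token $y$ by $\rangle^{gy}\langle^{gy}$ and the token $0$ by $\langle^{gy}\rangle^{gy}$. These strings have equal length. They act on the counter by $c\mapsto\max(c,gy)$ and by the identity, respectively.

A word with maximum $j$ is thus encoded by a string of length $gN(N+1)$ with counter value $gj$. All these strings belong to the set in (a), so grouping gives a system of precision $p$. By Lemma 13, two words with maxima $j<j'$ have runs with the same final state.

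Append $\rangle^{gj}\langle\rangle$ to both encodings, and continue both runs without errors. The outputs agree, but the counter values are $0$ and $g(j'-j)\ge g$. Both strings have length at most $2gN^2$, which is a contradiction.

For (b), put $m=M^L$ and encode $y\in\{0,\dots,m\}$ by $\rangle^y\langle^y(\langle\rangle)^{m-y}$. Use Lemma 14 in the same way, appending $\rangle^j\langle\rangle$. All strings involved have range at most $m+1$ and length at most $2mM^{4D}+m+2\le M^{6D}$. □

## 4 Counting in Exact Arithmetic

We now consider fixed networks that compute without errors. Constants in this section may depend on the network and, in Section 4.2, on the ReLU cell.

### 4.1 Stable Networks with Real Weights

**Definition 15 (Stable linear RNN).** A linear RNN is *stable* if there is a constant $C$ such that, for all $n\ge2$:

1. every product of at most $n$ transition matrices of one layer, taken at arbitrary contexts, has norm at most $n^C$;
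2. for $t\le n$ and states of norm at most $n$, the functions $A^\ell_t$, $B^\ell_t$ and the output are bounded by $n^C$ and are $n^C$-Lipschitz in the states.

Mamba and DeltaNet have transition matrices of norm at most $1$, as do shift registers. Their position-wise maps are compositions of affine maps, products, Lipschitz activations and normalisations. With the usual positive constant in the denominator of each normalisation, they are stable for every choice of depth, width and weights.

**Lemma 16.** *For a stable network, there is a constant $C'$ such that, for $n\ge2$ and $\varepsilon\le n^{-C'}$, every $\varepsilon$-run on a string of length at most $n$ has states of norm at most $n^{C'}$ and outputs within $n^{C'}\varepsilon$ of the exact outputs.*

*Proof.* We use induction on the layers. Suppose that the exact lower-layer states have norm $n^{O(1)}$, and that the perturbed ones differ from them by at most $n^{O(1)}\varepsilon\le1$. Expanding (1) and using Definition 15 bounds the exact state $h_t$ of the next layer by $n^{O(1)}$.

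Let a tilde denote evaluation at the perturbed context, and let $e_t$ be the added error. The difference $\Delta_t$ between the perturbed and exact states satisfies

$$\Delta_t=\tilde A_t\Delta_{t-1}+(\tilde A_t-A_t)h_{t-1}+(\tilde B_t-B_t)+e_t.$$

The last three terms have norm at most $n^{O(1)}\varepsilon$, and products of the $\tilde A_t$ have norm at most $n^C$. Summing over time gives $\|\Delta_t\|\le n^{O(1)}\varepsilon$. The Lipschitz bound on the output completes the proof. □

The *margin* of a network on a string is its exact output if the string is in the semi-Dyck-1 language, and minus that output otherwise.

**Theorem 17.** *For every stable linear RNN, there is $\gamma>0$ such that, for all sufficiently large $n$ and $m$:*

1. *some string of length at most $n$ has margin at most $\exp(-\gamma n^{1/(2K)})$;*
2. *some string of range at most $m$ has margin at most $\exp(-\gamma m^{1/L})$.*

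*Proof.* For the first assertion, take the largest $p$ with $2M^{2K}\le n$. Then $p=\Theta(n^{1/(2K)})$, so $2^p\ge n^{C'}$ for large $n$. If all margins exceeded $n^{C'}2^{-p}$, Lemma 16 would show that the network counts at precision $p$ on all strings of length at most $n$. This contradicts Theorem 5(a).

For the second, take the largest $p$ with $M^L+1\le m$, so that $p=\Theta(m^{1/L})$. Apply the same argument to Theorem 5(b), with $n=M^{6D}=m^{O(1)}$. □

With a sigmoid output, the supremum of the binary cross entropy over all strings is therefore at least $\ln2$, the loss of a uniform guess. No training method can change this.

### 4.2 Which ReLU Cells Can Be Replaced

The obstruction is specific to cells that count up and down. The first assertion below is the CICs without the requirement that the two steps have equal size, and with either bracket allowed to count upwards.

**Theorem 18.** *For a ReLU cell $(a,b,U)$ with $|U|\le1$, the following assertions are equivalent:*

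1. *$U=1$ and $ab<0$.*
2. *For every stable linear RNN, there is a constant $C$ such that, for all large $n$, its output differs from the final state of the cell by at least $n/(\log n)^C$ on some string of length at most $n$.*
3. *For some $\varepsilon>0$, no stable linear RNN approximates the cell within $\varepsilon$ on all strings.*

*Proof.* Assume the first assertion. By symmetry, let $a>0>b$. Lemma 16 gives $p=O(\log n)$ such that all $2^{-p}$-runs of length at most $n$ have norm at most $2^p$ and outputs within $1$ of the exact outputs. Put

$$N=M^K=(\log n)^{O(1)},\qquad g=\left\lfloor\frac{n}{(3+a/|b|)N^2}\right\rfloor.$$

At step $t$, let $y=\pi_K(t)$, $i=gy$ and $j=\lceil ia/|b|\rceil$. Encode $y$ by $\rangle^j\langle^i$ and $0$ by $\langle^i\rangle^j$. With $e=ia+jb\in(-|b|,0]$, these strings act on the cell by $h\mapsto\max(agy,h+e)$ and $h\mapsto\max(0,h+e)$. A word with maximum $y$ therefore leaves the cell in $[agy-N|b|,\,agy]$. Its encoding has length less than $n$.

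By Lemma 13, two words with different maxima have runs with the same final state. Append one opening bracket to both encodings. The exact outputs of the network then differ by at most $2$, while the states of the cell differ by at least $ag-N|b|$. One of the two errors is at least $(ag-N|b|-2)/2$. This proves the second assertion, which clearly implies the third.

Now suppose that the first assertion fails. We approximate the cell within any $\varepsilon>0$.

- If $U=1$, then either $a,b\ge0$ and the cell is linear, or $a,b\le0$ and it stays at zero.
- If $|U|<1$, the states are bounded and the updates are contractions. A fixed number of most recent tokens determines the state within $\varepsilon$, so a finite automaton suffices.
- If $U=-1$, the states lie in $[0,\max(0,a,b)]$. They also lie in $(a-b)\mathbb Z\cup(a+(a-b)\mathbb Z)$, since this set contains $0$ and is preserved by $h\mapsto a-h$ and $h\mapsto b-h$. There are finitely many states, so again a finite automaton suffices.

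A finite automaton is a linear RNN with one-hot states and a linear output. Its matrices have one entry $1$ in each column and zeros elsewhere. Their products have the same form, so the network is stable. □

### 4.3 Rational States

Merrill et al. [2026] use exact rational arithmetic and measure precision by the length of the numbers that occur. Our bound also holds in that model, without any stability or continuity assumption.

**Theorem 19.** *Suppose that a linear RNN accepts the semi-Dyck-1 language in exact arithmetic. Suppose also that, on strings of length at most $n$, every state entry is a fraction whose numerator and denominator have at most $q(n)$ bits. Then $q(n)=\Omega(n^{1/(2K)})$.*

*Proof.* Fix $n$ and write $q=q(n)$. We build a network with the same blocks that counts at precision $O(q+\log n)$ on strings of length at most $n$. Theorem 5(a) then gives the claim.

Distinct fractions of the stated size differ by at least $2^{-2q}$. The new gates and output round every entry that they read to the nearest such fraction.

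Consider a block, a time $t$ and a value $z$ of the lower layers. Let $E(t,z)$ be the affine hull of the exact states of the block over all strings of length $t$ that lead the lower layers to $z$. At step $t$, the new network first projects the block orthogonally onto $E(t-1,z)$, where $z$ is the rounded lower-layer state at time $t-1$. It then applies the old update. The projection is omitted if this set is empty. The new update is affine and respects the blocks.

Fix an input, and assume inductively that rounding recovers the exact lower-layer states $z_t$. Let $V_t$ be the direction space of $E(t,z_t)$, and let $\Pi_t$ be the orthogonal projection onto $V_t$. Strings of equal length with equal lower-layer states have the same contexts under every common continuation. Hence the matrices $A_t$ of the block satisfy $A_tV_{t-1}\subseteq V_t$. Errors $e_0,\dots,e_t$ therefore displace the block by

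$$e_t+\sum_{s<t}A_t\cdots A_{s+1}\Pi_se_s.$$

The space $V_s$ has a basis consisting of differences of exact states with lower-layer value $z_s$. The product $A_t\cdots A_{s+1}$ maps each of these to another difference of exact states, of norm $2^{O(q)}$. The basis has rational entries of $O(q)$ bits, and the dimension is bounded. By Cramer's rule applied to a non-singular square submatrix, a unit vector of $V_s$ has coefficients of size at most $2^{O(q)}$ in this basis.

The displacement in a $2^{-p}$-run is thus at most $(n+1)2^{O(q)}2^{-p}$. For a suitable $p=O(q+\log n)$, this is below $2^{-2q-1}$ and all states have norm at most $2^p$. Rounding then recovers this layer too, which completes the induction. □

## 5 Discussion and Conclusions

For a ReLU cell, weights that accept the semi-Dyck-1 language exist and are hard to learn. For a fixed linear RNN at logarithmic precision, such weights do not exist. This also affects the choice of benchmarks. Dyck-1 tests the ability to add and to remember a violation, whereas semi-Dyck-1 tests whether a zero test can feed back into the counter.

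Lemmas 13 and 14 concern only the maximum of a sequence. They apply to any task in which that maximum can be encoded, such as finding the greatest nesting depth of a bracket string. The operation involved is associative and commutative, so the limitation cannot be explained by a conflict between expressiveness and parallelism. A layer $h_t=\max(u_t,h_{t-1}+v_t)$ removes it and still admits a parallel scan. The numerical stabiliser of xLSTM [Beck et al., 2024] already has this form.

Some restriction on numerical range or margin is necessary for bounds of this kind. For strings of length at most $n$, start at $h_0=1$ and compute $h_t=(n+2)^{\pm1}h_{t-1}+1$, with the positive exponent on opening brackets. Then $h_t<n+2$ exactly when the counter is zero. This single linear cell uses $O(n\log n)$ fixed-point bits, and its weights depend on $n$.

Three questions remain open. Our upper and lower bounds differ by constant factors in the exponent. For dense matrices of growing dimension, we obtain a polynomial lower bound on size in terms of the range, but we do not know whether $K$ can be replaced by $O(L)$ in Theorem 5(a). Finally, our bounds concern worst-case strings, and the point at which failure becomes likely on random bracket strings is still to be determined.
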